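# Nested Step-Decay Step-Sizes Reach the Statistical Limit in Tame Non-Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-rate schedules that decay and then rise again are widely used, yet the standard theory of non-convex SGD gives them the same $\epsilon^{-4}$ complexity as a constant step-size. We show that the picture changes on any fixed coercive *tame* objective, a class that contains the usual regularized neural network losses. With a predetermined *nested step-decay* schedule, SGD and its momentum variant find an $\epsilon$-stationary point in $\epsilon^{-2-o(1)}$ iterations. This exponent is that of estimating a single gradient, and it cannot be improved. The result needs no convexity, does not depend on the Łojasiewicz exponent, and extends to non-smooth objectives. Raising the step-size is necessary: the exact exponent for SGD is $3$ under monotone step-sizes, and $3-\varkappa$ in a band of width $\epsilon^{-\varkappa}$, for $0\le\varkappa\le1$. The main tool is a descent lemma for tame functions in which noise barely accumulates over time. The guarantees are asymptotic, with thresholds that depend on the objective.

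## 1 Introduction

The behavior of stochastic gradient descent (SGD) is governed largely by its step-size. Schedules with restarts, such as the cosine [23] and triangular [26] policies, are common in deep learning. Wang and Johansson [28] analyzed them through *bandwidth-based* step-sizes. In our notation, a positive sequence has bandwidth at most $B$ if

$$\underline\eta_t\le \eta_t\le B\,\underline\eta_t \tag{1}$$

for some non-increasing sequence $\underline\eta_t$. Under a boundedness assumption, they proved that suitable bands give $\mathbb E\|\nabla f(\hat x_T)\|^2=O(1/\sqrt T)$, which is an $\epsilon^{-4}$ complexity. They asked whether a more specific class of step-sizes could give stronger rates.

In the worst case over smooth functions the answer is no [4, 11]. However, the hard instances become more complicated as $\epsilon$ decreases, while a training loss is one fixed function given by a finite formula. Such losses are typically *tame* (Section 2). We determine the best complexity exponent on smooth coercive tame functions for every bandwidth.

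| Step-size of SGD | Exponent of $1/\epsilon$, worst case | Exponent of $1/\epsilon$, fixed tame objective |
|---|---|---|
| monotone, or bounded bandwidth | $4$ | $3$ |
| bandwidth $\epsilon^{-\varkappa}$, $0\le\varkappa\le1$ | $4$ | $3-\varkappa$ |
| unrestricted | $4$ | $2$ |

### 1.1 Contributions

- We propose a nested step-decay step-size. With it, SGD and SGD with momentum (SGDM) have complexity $\epsilon^{-2-o(1)}$ on every coercive tame objective, smooth or not (Theorem 3.1 and Corollary 3.2).
- We give one infinite schedule that depends on nothing about the problem. On smooth tame objectives, almost every bounded run satisfies $\min_{t\le T}\|\nabla f(x_t)\|^2\le T^{-1+o(1)}$ (Corollary 3.3).
- We prove a descent lemma for tame functions that involves no smoothness constant (Lemma 3.5).
- We prove matching lower bounds on polynomials in three variables. They hold even for step-sizes chosen with hindsight (Theorem 4.1).

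### 1.2 Related Work

**SGD for non-convex problems.** The $O(\epsilon^{-4})$ bound is due to [17]. With a Lipschitz Hessian and averaging it improves to $\tilde O(\epsilon^{-3.5})$ [12]; see [3] for a lower bound. For non-smooth functions, the worst-case complexity of $(r,\epsilon)$-stationarity is of order $r^{-1}\epsilon^{-3}$ [8]. For convex problems, $\tilde O(\epsilon^{-2})$ is attained by recursive regularization [2, 15]. Drori and Shamir [11] suggested that such departures from plain SGD might be necessary.

**Tame objectives.** SGD converges asymptotically on tame functions [6, 9]. The known stochastic rates under a Łojasiewicz inequality deteriorate with its exponent [13, 27]. Without noise, the smallest gradient norm is $o(1/T)$ [19]. Lai and Song [21] and Chzhen and Schechtman [7] use Lipschitz stratifications to analyze deterministic subgradient sequences. The vector fields in our proof are inspired by the same notion, which is due to Mostowski [24].

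**Step-decay and non-monotonic step-sizes.** Step-decay is near-optimal for least squares [16], and decay can speed up global optimization exponentially [25]. Self-similar schedules accelerate gradient descent on quadratics [1], and adaptive long steps do so on non-convex functions with Lipschitz Hessian [18, 22]. Those accelerations use steps beyond the stability limit, whereas all of our steps are small. To our knowledge, no earlier result gives SGD the exponent $2$ on all tame functions.

**Organization.** Section 2 states the assumptions. Section 3 presents the schedule and its guarantees, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the appendices.

## 2 Problem Set-Up

We minimize $f:\mathbb R^d\to\mathbb R$ by the iteration

$$v_{t+1}=\beta v_t+(1-\beta)(g_t+\xi_t),\qquad x_{t+1}=x_t-\eta_tv_{t+1},\qquad v_0=0. \tag{2}$$

Here $g_t$ belongs to the Clarke subdifferential $\partial f(x_t)$, $\xi_t$ is noise, and $\beta\in[0,1)$ is fixed. The choice $\beta=0$ gives SGD.

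**Assumption 1.** The function $f$ is locally Lipschitz and tame, that is, definable in an o-minimal structure on the real field [10].

Polynomials are tame. So are the empirical square and cross-entropy losses of networks built from ReLU, sigmoid and softmax units [9]. Adding weight decay makes these losses coercive.

**Assumption 2.** Let $\mathcal F_t$ be the history before $\xi_t$ is drawn. Then $\mathbb E[\xi_t\mid\mathcal F_t]=0$. For every closed ball $\mathcal K$ and every $q\ge2$, there is a constant $\sigma_q$ with $\mathbb E[\|\xi_t\|^q\mid\mathcal F_t]\le\sigma_q^q$ whenever $x_t\in\mathcal K$.

A point $x$ is *$(r,\epsilon)$-stationary*, in the sense of Goldstein, if the convex hull of $\bigcup_{\|y-x\|\le r}\partial f(y)$ contains a vector of norm at most $\epsilon$. If $\nabla f$ is $L$-Lipschitz on that ball, this implies $\|\nabla f(x)\|\le\epsilon+Lr$.

We use only two properties of $\partial f$: local boundedness and the formula (F1) in Appendix A. Both hold for definable conservative fields, which model backpropagation [6]. Hence $\partial f$ may be replaced throughout by such a field.

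## 3 Convergence of SGD and SGDM with Nested Step-Decay Step-Size

A step-decay schedule passes through its levels once. The nested schedule returns to each level several times before it returns to the next higher one.

> **Algorithm 1. SGD(M) with nested step-decay**
>
> **Input:** $x_0$ and integers $n\ge2$, $J\ge k\ge2$, $0\le b\le J$.
>
> 1. Set $M=n^J$, $S=M^{2k}$, and $\theta_j=M^{j-J-k}$ for $0\le j\le J$.
> 2. A *stage of level $j$* consists of equal steps of size $\min(\theta_j,\theta_b)$ whose sum is $S\theta_j$.
> 3. A *cycle of level $0$* is one stage of level $0$. A *cycle of level $j\ge1$* consists of $n$ *units*. Each unit is a stage of level $j$ followed by a cycle of level $j-1$.
> 4. Run (2) through one cycle of level $J$.
>
> **Return:** the first iterate $\hat x$ of the level-$0$ stage of smallest radius. The radius of a stage with iterates $x_s,\dots,x_t$ is $\max_{s\le i\le t}\|x_i-x_s\|$.

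There are at most $3M$ stages. The bandwidth is at most $M^b$, and the number of iterations satisfies

$$T\le3M^{2k+1+J-b}. \tag{3}$$

The main case is $b=J$, in which every stage has $S$ steps.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold. Fix a closed ball $\mathcal K$ and integers $J\ge k\ge2d+5$ and $0\le b\le J$. There is an $n_0$ such that, for all $n\ge n_0$ and $x_0\in\mathcal K$, the following hold with probability at least $1-1/T$.*

*(a) If all iterates lie in $\mathcal K$, then $\hat x$ is $(r_n,\epsilon_n)$-stationary, where*
$$\epsilon_n=M^{2d+4-k},\qquad r_n=\epsilon_nM^{k-J}.$$

*(b) If $\mathcal K$ contains $\{f\le f(x_0)+1\}$, then all iterates lie in $\mathcal K$.*

*The threshold $n_0$ depends on the noise only through the constants $\sigma_q$.*

Taking $k$ large gives the following complexities.

**Corollary 3.2.** *Suppose that Assumptions 1 and 2 hold and that $f$ is coercive. Fix $x_0$, $\delta>0$, $a\ge1$ and $\varkappa\in[0,1]$. For all small $\epsilon$, each of the following is achieved with probability at least $1-1/T$ by a suitable choice of parameters.*

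*(a) The output is $(\epsilon^a,\epsilon)$-stationary, and $T\le\epsilon^{-2-\delta}$.*

*(b) If $\nabla f$ is locally Lipschitz, then $\|\nabla f(\hat x)\|\le\epsilon$, the bandwidth is at most $\epsilon^{-\varkappa}$, and $T\le\epsilon^{-(3-\varkappa)-\delta}$.*

No tuning is needed for the asymptotic rate. Define the *universal schedule* by running the schedules with $n\in\{2,4,8,\dots\}$, $k\ge2$ and $J=b=k^2$ one after another, in order of length. Each starts from the last iterate of its predecessor, with $v$ reset to zero.

**Corollary 3.3.** *Suppose that Assumptions 1 and 2 hold, and use the universal schedule. Almost surely on the event that the iterates are bounded, for every $\delta>0$, every $a\ge1$ and all large $T$, some $x_t$ with $t\le T$ is $(T^{-a},T^{-1/2+\delta})$-stationary. If $\nabla f$ is locally Lipschitz, it follows that*
$$\min_{t\le T}\|\nabla f(x_t)\|^2\le T^{-1+o(1)}.$$

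**Optimality of the exponent.** For $f(x)=(x-\mu)^2/2$ with Gaussian noise, finding an $\epsilon$-stationary point means estimating $\mu$ to accuracy $\epsilon$. Every algorithm needs $\Omega(\epsilon^{-2})$ samples for this.

**Remark 3.4 (Nature of the guarantee).** The threshold $n_0$ comes from a compactness argument, and we have no explicit bound on it. The exponent is close to $2$ only when $k$ is much larger than $d$. The results therefore identify asymptotic exponents and do not predict performance at a given budget. They are consistent with the worst-case bounds, whose instances change with $\epsilon$.

### 3.1 A Descent Lemma for Tame Functions

A *perturbed sequence* is a finite sequence of the form

$$x_{t+1}=x_t-\eta_tg_t-(W_{t+1}-W_t),\qquad g_t\in\partial f(x_t),\quad \eta_t>0.$$

For a *window* $I=[s,t]$ with $s<t$, we define its length and its drop by

$$h(I)=\sum_{s\le i<t}\eta_i,\qquad D(I)=f(x_s)-f(x_t).$$

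**Lemma 3.5.** *Under Assumption 1, for every $\alpha\in(0,1/2]$ there is a constant $K=K(f,\alpha)$ with the following property. Suppose that a perturbed sequence and numbers $G,\Theta>0$ satisfy*

*(i) $\|x_{t+1}-x_t\|\le G\eta_t$, $\;|f(x_{t+1})-f(x_t)|\le G^2\eta_t$ and $G^2\eta_t^{1-\alpha}\le\Theta$ for all $t$;*

*(ii) $\|W_t-W_s\|^2\le\Theta\,h(I)^{1+\alpha}$ for all windows $I=[s,t]$.*

*Then every window satisfies*
$$f(x_t)\le f(x_s)-\frac{\|x_t-x_s\|^2}{2h(I)}+K\Theta\,h(I)^\alpha .$$

For $m$ steps of size $\eta$ with bounded martingale noise, the last term is about $\eta m^\alpha$, up to a logarithm, and $\alpha$ is arbitrarily small. The classical descent lemma has the error term $L\sigma^2\eta^2m$, which grows linearly in $m$.

**Why the cycles are nested.** Call $\sqrt{D(I)/h(I)}$ the speed of a window. By Lemma 3.5, noise accounts for a speed of roughly $S^{-1/2}$ at every level. The top cycle is so long that a bounded trajectory must be about this slow somewhere. The danger is that the speed rises again each time the step-size drops.

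Tameness limits this. When the iterates move steadily through many units, $f$ is nearly invariant in the direction of motion, up to a linear term. Any much faster motion inside one unit must then be nearly orthogonal to that direction. This can happen at most $d$ times, however many levels there are.

## 4 Lower Bounds for Bandwidth-based Step-Sizes

For an integer $q>32$, consider the coercive polynomial

$$f(w,u)=\frac{\|w\|^2}{2q}+\frac{(1-u^2)^{2q}}{4q},\qquad (w,u)\in\mathbb R^2\times\mathbb R.$$

Let $w^\perp$ be $w$ rotated by a right angle. The noise at $(w,u)$ is

$$\xi=\pm\left(\frac{w^\perp}{\|w\|},\ \mathbf 1\{u=0,\ \|w\|\le\epsilon^{1-15/q}\}\right),$$

with a fair random sign and the convention $0/0=0$. Since $\|\xi\|\le\sqrt2$ for every $\epsilon$, Corollary 3.2 applies to these instances.

**Theorem 4.1.** *Run SGD ($\beta=0$) with positive step-sizes from $w_0=(1,0)$. The following hold for every realization of the signs.*

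*(a) For all step-sizes, $\|\nabla f(x_t)\|^2\ge1/(q^2+t)$.*

*(b) Let $u_0=0$, let $\epsilon$ be small enough in terms of $q$, and let $1\le B\le1/\epsilon$. If the bandwidth is at most $B$, then $\|\nabla f(x_t)\|>\epsilon$ for all $t\le\epsilon^{-3+32/q}/B$.*

*(c) Let $u_0=1/2$. If an infinite sequence has finite bandwidth and $\eta_t\le1/(12q)$, then $\min_{t\le T}\|\nabla f(x_t)\|>T^{-1/3-1/q}$ for infinitely many $T$.*

As $q\to\infty$, parts (a) and (b) match Corollary 3.2(b). Part (c), in which the indicator never activates, shows that a schedule as in Corollary 3.3 needs unbounded bandwidth.

The theorem is pathwise, so it also covers randomized and adaptive rules that stay in a band. Examples are AdaGrad-Norm and reduce-on-plateau. It concerns the iterates themselves and says nothing about their averages.

## 5 Conclusion

On a fixed tame objective, a predetermined step-size is enough to give non-convex SGD the complexity exponent of mean estimation. Monotone step-sizes cannot do this in general, and the best exponent improves linearly with the exponent of the bandwidth.

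It remains open to bound $K$ and $n_0$ explicitly, for example in terms of the size of a network. It is also open whether the factor $\epsilon^{-o(1)}$ can be made polylogarithmic.

## A Proof of Lemma 3.5

Besides $C^1$ cell decomposition [10], we use three published results.

**(F1) Projection formula [5].** There is a finite partition of $\mathbb R^d$ into definable $C^1$ submanifolds, called strata, with the following property. On each stratum $Y$ the restriction $f|_Y$ is $C^1$, and $\langle g,v\rangle=d(f|_Y)_x(v)$ for all $x\in Y$, $g\in\partial f(x)$ and $v\in T_xY$.

**(F2) Quasi-convex decomposition [20].** The members of a definable family of subsets of $\mathbb R^m$ can be split into a uniformly bounded number of parts with the following property. Any two points $y,y'$ of a part are joined within it by an arc of length at most $c_0\|y-y'\|$. The constant $c_0$ depends only on the dimensions.

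**(F3) Finiteness principle [14].** Attach a non-empty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every set of at most $2^d$ points admits a $\Lambda$-Lipschitz selection, then the whole space admits a $c_1\Lambda$-Lipschitz selection, where $c_1=c_1(d)$.

Fix a rational $\nu\in(0,1)$ with $(1+\alpha)(1+\nu)>2$, and fix a free ultrafilter on $\mathbb N$. Limits in $n$ are taken along it, and "almost all $n$" means a set that belongs to it. Thus every bounded sequence has a limit, and every statement either holds or fails for almost all $n$.

### A.1 Approximate Symmetries

**Lemma A.1.** *Let $(A_\lambda)$ be a definable family of subsets of $\mathbb R^m$, and let $\delta>0$. Each $A_\lambda$ can be split into a uniformly bounded number of parts with the following property. If $y\ne y'$ lie in one part, some $C^1$ curve in $A_\lambda$ passes through $y$ with a velocity within $\delta\|y'-y\|$ of $y'-y$.*

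*Proof.* Cell decomposition splits $A_\lambda$ into boundedly many $C^1$ submanifolds $Y$ that depend definably on $\lambda$. Split each $Y$ further so that, on each part, the orthogonal projections $\Pi_y$ onto $T_yY$ differ by at most $\delta/c_0$ in norm. Then apply (F2).

The arc from $y$ to $y'$ is tangent to $Y$. Integrating its velocity gives $\|(\mathrm{Id}-\Pi_y)(y'-y)\|\le\delta\|y'-y\|$. Take a curve in $Y$ through $y$ with velocity $\Pi_y(y'-y)$. ∎

A *rescaling* of $f$ is a function $y\mapsto(f(x+\ell y)-f(x))/E$ with $\ell,E>0$. The rescalings form a definable family, and each inherits strata from (F1).

Let $(f_n)$ be a sequence of rescalings. For $p\in\mathbb R^{d+1}$, put
$$Q_n(p,r)=\{y:\|(y,f_n(y))-p\|\le r\}.$$
A unit vector $e=(w,\phi)\in\mathbb R^d\times\mathbb R$ is a *$\delta$-symmetry at $p$* if there are $r,\Lambda>0$ such that, for almost all $n$, some $V_n:Q_n(p,r)\to\mathbb R^d$ satisfies

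$$\|V_n(y)-w\|\le\delta,\qquad |\langle V_n(y),g\rangle-\phi|\le\delta\ \ \forall g\in\partial f_n(y),\qquad \|V_n(y)-V_n(y')\|\le\Lambda\|y-y'\|^\nu. \tag{4}$$

**Lemma A.2.** *Let $\delta\in(0,1)$. Let $p_1,p_2,\dots$ be distinct points such that $(p_j-p_i)/\|p_j-p_i\|$ is within $\delta/2$ of $e$ for all $i<j$. Then $e$ is a $\delta$-symmetry at some $p_i$.*

*Proof.* Let $N=2^d$, and let $\psi(v)=v\|v\|^{-\nu}$ with $\psi(0)=0$. For $v\neq0$ we have $\|D\psi(v)u\|\ge(1-\nu)\|v\|^{-\nu}\|u\|$. Define
$$\Phi_n(y_1,\dots,y_N)=\Big(\big(y_l,f_n(y_l)\big)_{l},\ \big(\psi(y_l-y_{l'})\big)_{l<l'}\Big).$$
Classify tuples by the stratum of each entry and by which entries coincide. The images of these classes belong to finitely many definable families. Apply Lemma A.1 to them with accuracy $\delta'=\delta/(8\sqrt N)$. This gives at most $C$ parts in total, with $C$ independent of $n$.

Let $\varrho$ be the least distance between two of $p_1,\dots,p_{C+1}$, and let $P_i=(p_i,\dots,p_i,0)$. Choose $r$ so small that $\Phi_n$ maps $Q_n(p_i,r)^N$ to within $\delta'\varrho$ of $P_i$ for every $n$.

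Suppose that the lemma fails. Then for some $n$, none of the sets $Q_n(p_i,r)$ with $i\le C+1$ carries a field satisfying (4) with $\Lambda=c_1/(1-\nu)$. The first two conditions in (4) define a compact convex set for each $y$. Apply (F3) with the metric $\|y-y'\|^\nu$. Each $Q_n(p_i,r)$ then contains an $N$-tuple $\mathbf y^i$, possibly with repetitions, on which (4) cannot be met with $\Lambda=1/(1-\nu)$. If the convex set of some $y$ is empty, we take the tuple $(y,\dots,y)$.

Two of the images $\Phi_n(\mathbf y^i)$ and $\Phi_n(\mathbf y^j)$, with $i<j$, lie in one part. Their difference is within $2\delta'\varrho$ of $P_j-P_i$, so its norm is at most $2\sqrt N\|p_j-p_i\|$. Lemma A.1 gives a curve through $\Phi_n(\mathbf y^i)$ whose velocity is within $\frac\delta2\|p_j-p_i\|$ of $P_j-P_i$.

Divide this velocity by $\|p_j-p_i\|$, and let $V_l$ be its $y_l$-component. The entry $y_l$ stays in its stratum along the curve, so (F1) gives the first two conditions in (4). Equal entries stay equal and have the same $V_l$. For distinct entries, $\|D\psi(y_l-y_{l'})(V_l-V_{l'})\|\le1$, so
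$$\|V_l-V_{l'}\|\le\|y_l-y_{l'}\|^\nu/(1-\nu).$$
This contradicts the choice of $\mathbf y^i$. ∎

### A.2 Rescaled Windows

To *rescale a window $I=[s,t]$ with energy $E>0$*, put $\ell=\sqrt{E\,h(I)}$. Give iterate $i$ the *grid time* $h([s,i])/h(I)\in[0,1]$, and at that time set
$$X=\frac{x_i-x_s}{\ell},\qquad F=\frac{f(x_i)-f(x_s)}{E},\qquad W=\frac{W_i-W_s}{\ell}.$$
This is a perturbed sequence for a rescaling of $f$. Its steps are $\eta_i/h(I)$, and its subgradients are $g_i/\sqrt{E/h(I)}$. For rescaled windows, $s$ and $t$ will denote times in $[0,1]$.

A sequence $(X_n,F_n,W_n)$ of rescaled windows is *admissible* if its largest step tends to $0$, if $F_n(1)\ge-1$, and if there are $\omega_n\to0$ such that all grid times $s<t$ satisfy

$$\|W_n(t)-W_n(s)\|^2\le\omega_n(t-s)^{1+\alpha},\qquad \frac{\|X_n(t)-X_n(s)\|^2}{2(t-s)}\le F_n(s)-F_n(t)+(t-s)^\alpha. \tag{5}$$

It follows that

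$$-2\le F_n\le1,\qquad F_n(t)-F_n(s)\le(t-s)^\alpha,\qquad \|X_n(t)-X_n(s)\|^2\le8(t-s). \tag{6}$$

**Lemma A.3.** *Let a rescaled window satisfy (5) with $\omega\le1$. Let $s<t$ be grid times, and put $h=t-s$ and $H=(F(s)-F(t))_++h^\alpha$. If $V$ is $\nu$-Hölder with constant $\Lambda$ on the iterates between $s$ and $t$, then*
$$\Big|\big\langle V(X(s)),\,Z(t)-Z(s)\big\rangle+\sum_i\eta_i\langle V(X_i),g_i\rangle\Big|\le C_{\alpha,\nu}\,\Lambda\,(hH)^{(1+\nu)/2}.$$
*Here $Z=X+W$, and the sum runs over the rescaled steps between $s$ and $t$.*

*Proof.* We use Young's point-removal argument [29]. For grid times $s=t_0<\dots<t_{m+1}=t$, consider
$$\sum_i\langle V(X(t_i)),Z(t_{i+1})-Z(t_i)\rangle.$$
The finest partition gives $-\sum_i\eta_i\langle V(X_i),g_i\rangle$. The partition with $m=0$ gives the first term in the statement.

For $m\ge1$, put $h_i=t_{i+1}-t_i$ and $e_i=F(t_i)-F(t_{i+1})+h_i^\alpha\ge0$. Then $\sum h_i=h$ and $\sum e_i\le2m^{1-\alpha}H$. By averaging, some interior index $i$ satisfies both
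$$h_{i-1}+h_i\le4h/m\qquad\text{and}\qquad e_{i-1}+e_i\le8Hm^{-\alpha}.$$
By (5), the increments of $X$ and $W$ over these two intervals are at most $8\sqrt{hH}\,m^{-(1+\alpha)/2}$.

Removing $t_i$ changes the sum by $\langle V(X(t_i))-V(X(t_{i-1})),\,Z(t_{i+1})-Z(t_i)\rangle$. Its absolute value is at most $128\Lambda(hH)^{(1+\nu)/2}m^{-(1+\alpha)(1+\nu)/2}$. These bounds are summable over $m$. ∎

Given an admissible sequence and $t\in[0,1]$, let $t_n$ be the last grid time not exceeding $t$. Define
$$X(t)=\lim X_n(t_n),\qquad F(t)=\lim F_n(t_n),\qquad p(t)=(X(t),F(t)).$$
These limits satisfy (6). Call $s\in[0,1)$ *regular* if $F(s)-F(t)\le C(t-s)^\alpha$ for some $C$ and all $t>s$.

**Lemma A.4.** *Let $U:[0,1]\to\mathbb R$ satisfy $U(0)<U(1)$ and $U(t)-U(s)\le C(t-s)^\alpha$ for $s<t$. Then uncountably many $s<1$ satisfy $U(t)>U(s)$ for all $t>s$.*

*Proof.* For $U(0)<y<U(1)$, let $s_y=\sup\{t:U(t)\le y\}$. The one-sided bound gives $U(s_y)\le y$, so $s_y<1$. Since $U>y$ to the right of $s_y$, the same bound gives $U(s_y)\ge y$. The times $s_y$ are therefore distinct and have the required property. ∎

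**Lemma A.5.** *For an admissible sequence, let $\mathcal S$ be an uncountable set of regular times on which $p$ is injective. Let $\kappa\in(0,1)$. There are $s<t$ in $\mathcal S$ such that $u=X(t)-X(s)$ is non-zero and the following hold with $h=t-s$.*

*(a) $\|u\|^2+h\,(F(t)-F(s))\le\kappa\|u\|(\|u\|+h)$.*

*(b) There are $\varsigma,\Lambda>0$ such that, for almost all $n$, the iterates with grid times in $[s,s+\varsigma]$ carry a field $V_n$ with the following properties. It is $\nu$-Hölder with constant $\Lambda$, it is within $\kappa$ of $u/\|u\|$, and $|\langle V_n,g\rangle|\le\Lambda$ for the rescaled subgradients $g$.*

*Proof.* *Step 1: a symmetry constrains the motion.* Let $s$ be regular, and let $(w,\phi)$ be a $\delta$-symmetry at $p(s)$ with fields $V_n$ on $Q_n(p(s),r)$. By (6), the values of $F_n$ between $s_n$ and $t_n$ lie in
$$[\,F_n(t_n)-(t_n-s_n)^\alpha,\ F_n(s_n)+(t_n-s_n)^\alpha\,].$$
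By regularity and (6), if $t-s$ is small, then for almost all $n$ the iterates between these times lie in $Q_n(p(s),r)$.

Put $a=\lim V_n(X_n(s_n))$, so that $\|a-w\|\le\delta$, and pass to the limit in Lemma A.3. By regularity its right side is $O\big((t-s)^{(1+\alpha)(1+\nu)/2}\big)=o(t-s)$. Hence there is $\varsigma>0$ such that

$$|\langle a,X(t)-X(s)\rangle+\phi\,(t-s)|\le2\delta(t-s)\qquad\text{for } s<t\le s+\varsigma. \tag{7}$$

*Step 2: choice of $s$ and $t$.* Define
$$|a|_s=\limsup_{t\downarrow s}\frac{|\langle a,X(t)-X(s)\rangle|}{t-s}.$$
This is a seminorm on the subspace where it is finite, so $|a|_s\le C_s\|a\|$ on that subspace. Choose $C\ge1$ such that $C_s\le C$ for uncountably many $s\in\mathcal S$. Set $\delta=\kappa/(100C)$, and fix a finite $\delta/2$-net of the unit sphere of $\mathbb R^{d+1}$.

For each such $s$, choose one $\varsigma(s)$ that works in Step 1 for all net points that are $\delta$-symmetries at $p(s)$. For some $\varsigma>0$, uncountably many of these times have $\varsigma(s)\ge\varsigma$ and lie in one interval of length $\varsigma$. They contain an increasing sequence.

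By Ramsey's theorem, a subsequence has all its unit secants of $p$ within $\delta/2$ of one net point $(w,\phi)$. By Lemma A.2, this point is a $\delta$-symmetry at $p(s)$ for some term $s$. Let $t$ be the next term.

*Step 3: conclusion.* By (7), $|a|_s$ is finite, and $|\phi|\le|a|_s+2\delta\le C(\|w\|+\delta)+2\delta$. Since $\|w\|+|\phi|\ge1$, we get $\|w\|\ge0.48/C$.

Put $\varrho=\|p(t)-p(s)\|>0$. Then $\|u\|\ge\varrho(\|w\|-\delta)\ge\varrho/(3C)$. Also $\|\varrho a-u\|\le2\delta\varrho$ and $|\varrho\phi-(F(t)-F(s))|\le\delta\varrho$. Multiplying (7) by $\varrho$ gives
$$\|u\|^2+h\,(F(t)-F(s))\le\delta\varrho\,(2\|u\|+3h),$$
which implies (a). The fields $\varrho V_n/\|u\|$ satisfy (b). ∎

### A.3 Completion of the Proof

*Proof of Lemma 3.5.* For a window $I=[s,t]$ of a perturbed sequence, put
$$R(I)=\frac{\|x_t-x_s\|^2}{2h(I)}-D(I).$$
Suppose that the lemma fails. Then there are sequences satisfying (i) and (ii), each with its own $G$ and $\Theta$, for which
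$$K_n=\max_I \frac{R(I)}{\Theta\,h(I)^\alpha}\to\infty.$$
Rescale a maximizing window $I_n$ with energy $E_n=R(I_n)+|D(I_n)|$.

Maximality gives the second inequality in (5). Condition (ii) gives the first, with $\omega_n=1/K_n$. Clearly $F_n(1)\ge-1$. By (i), every step $\eta$ satisfies
$$K_nG^2\eta^{1-\alpha}h(I_n)^\alpha\le E_n\le3G^2h(I_n),$$
so the rescaled steps tend to $0$. The sequence is therefore admissible.

Put $z=X(1)$. The choice of $E_n$ gives $\frac12\|z\|^2+F(1)+|F(1)|=1$ and $|F(1)|\le1$. Considering the two signs of $F(1)$ shows that $\|z\|^2\le2$ and $F(1)+\|z\|^2\ge\frac12$.

Apply Lemma A.4 to
$$U(t)=F(t)+2\langle z,X(t)\rangle-\big(\|z\|^2+\tfrac14\big)t,$$
and let $\mathcal S$ be the resulting set. For $s\in\mathcal S$ and $t>s$, we have $p(t)\ne p(s)$ and $F(s)-F(t)\le2\|z\|\sqrt{8(t-s)}$. So Lemma A.5 applies, and we use it with $\kappa=1/32$. Writing $\zeta=\|u\|/h$, we obtain
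$$0<\frac{U(t)-U(s)}h\le-(\zeta-\|z\|)^2+\frac{\zeta(\zeta+1)}{32}-\frac14 .$$
The right side is at most $0$, because $\zeta(\zeta+1)\le2(\zeta-\|z\|)^2+8$. This is a contradiction. ∎

## B Proofs of the Theorem and Corollaries in Section 3

Fix the data of Theorem 3.1, and let $n$ be large. Let $L_0$ bound the Lipschitz constant of $f$ and the norms of its subgradients within distance $1$ of $\mathcal K$. Let $t_e$ be the first index with $x_{t_e}\notin\mathcal K$, or $t_e=T$ if there is none.

**Lemma B.1.** *With probability at least $1-1/T$, the iterates $x_0,\dots,x_{t_e}$ form a perturbed sequence in which every window satisfies*

$$\|W_t-W_s\|^2\le M^2\sum_{s\le i<t}\eta_i^2. \tag{8}$$

*Proof.* By (2), we may take
$$W_{t+1}-W_t=\eta_t\xi_t+\frac{\beta}{1-\beta}\,\eta_t(v_t-v_{t+1}).$$
Write $\Sigma=(\sum_{s\le i<t}\eta_i^2)^{1/2}$. By Burkholder's inequality, $\sum_{s\le i<t}\eta_i\xi_i\mathbf 1\{x_i\in\mathcal K\}$ has $L^q$ norm at most $C_q\sigma_q\Sigma$. There are at most $T^2$ windows, and $T$ is polynomial in $M$. Taking $q$ large, Markov's inequality shows that all these sums are at most $M^{1/4}\Sigma$ with probability at least $1-1/T$.

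On this event, windows of one step give $\|\xi_t\|\le M^{1/4}$ for $t<t_e$. Hence $\|v_t\|\le2M^{1/4}$ for $t\le t_e$. The momentum term telescopes within each of the at most $3M$ stages. By Cauchy–Schwarz, its sum over a window is at most $4M^{1/4}\sqrt{3M}\,\Sigma/(1-\beta)$. This gives (8) for large $n$. ∎

Let $h_j$ be the length of a cycle of level $j$. Then $h_0=S\theta_0$ and $h_j=n(S\theta_j+h_{j-1})$. Induction gives $S\theta_j\le h_j\le2nS\theta_j$.

Set $\alpha=1/(4k+2)$. Under (8), each step moves the iterate by at most $(L_0+M)\eta_t\le2M\eta_t\le1$. Inside a cycle of level $j$, every window has $\sum\eta_i^2\le\theta_j^{1-\alpha}h(I)^{1+\alpha}$. So Lemma 3.5 applies there with $G=2M$ and $\Theta_j=4M^2\theta_j^{1-\alpha}$. Since $2nS\le M^{2k+1}$,

$$\Theta_jh_j^\alpha\le4M^{5/2}\theta_j. \tag{9}$$

For large $n$, every window in such a cycle therefore satisfies

$$\frac{\|x_t-x_s\|^2}{2h(I)}\le D(I)+K\Theta_jh(I)^\alpha\le D(I)+\tfrac12M^3\theta_j. \tag{10}$$

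Define $E_j(I)=\max\{D(I),M^3\theta_j\}$. Let $I'\subset I$ be windows in a cycle of level $j$. Applying (10) to the two ends of $I$ outside $I'$ gives

$$E_j(I')\le2E_j(I). \tag{11}$$

**Lemma B.2.** *For all large $n$, every perturbed sequence that uses the step-sizes of Algorithm 1, stays in $\mathcal K$ and satisfies (8) has a level-$0$ stage of radius at most $3M^{2d+3-k}h_0$.*

*Proof.* Suppose that there are counterexamples for infinitely many $n$, and take a free ultrafilter containing these $n$. We choose windows
$$\mathcal C_J\supset I_J\supset\mathcal C_{J-1}\supset\dots\supset I_1\supset\mathcal C_0=I_0,$$
where $\mathcal C_j$ is a cycle of level $j$. Put
$$\gamma_j=\sqrt{E_j(I_j)/h(I_j)},\qquad \ell_j=\gamma_jh(I_j),\qquad \gamma_*=M^{2-k}.$$

*Step 1: choice of $I_j$.* Let $A=2J(k+J)+2$. Among all unions $I$ of consecutive units of $\mathcal C_j$, let $I_j$ minimize $E_j(I)/\mu(I)^A$, where $\mu(I)$ is the number of units. Write $\mu_j=\mu(I_j)$. Then
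$$n^{-J(k+J)}=\theta_0\le E_j(I_j)\le(\mu_j/n)^AE_j(\mathcal C_j).$$
Since $E_j(\mathcal C_j)$ is bounded, $\mu_j\ge\sqrt n$ for large $n$. The same inequality gives $\gamma_j^2\le E_j(\mathcal C_j)/h_j$.

Whichever cycle $\mathcal C_{j-1}\subset I_j$ is chosen next, (11) gives

$$\gamma_{j-1}^2\le\frac{2E_j(I_j)}{h_{j-1}}\le4nM\gamma_j^2\le M^2\gamma_j^2. \tag{12}$$

*Step 2: choice of $\mathcal C_{j-1}$.* Call level $j\ge1$ *fast* if $\gamma_j>\gamma_*$ for almost all $n$. If it is not fast, choose any cycle of level $j-1$ in $I_j$.

If it is fast, then $E_j(I_j)\ge\gamma_*^2S\theta_j=M^4\theta_j$. Rescale $I_j$ with energy $E_j(I_j)$. By (8)–(10), the resulting sequence is admissible. Its steps are at most $1/S$.

For $s<t$ and almost all $n$, the interval $[s_n,t_n]$ contains at least $\mu_j(t-s)/2$ consecutive units. By minimality and (11), the value of $E_j$ on it is at least $\frac12((t-s)/2)^AE_j(I_j)$. This exceeds $M^3\theta_j$ for large $n$, so
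$$F(s)-F(t)\ge\tfrac12\big((t-s)/2\big)^A>0.$$
Thus $p$ is injective. Lemma A.4 with $U(t)=F(t)+2t$ gives uncountably many regular times.

Apply Lemma A.5 with $\kappa=1/(2d)$. It gives times $s_j<t_j$, a vector $u_j\ne0$ and fields $V_n^j$. Let $\mathcal C_{j-1}$ be the first cycle of level $j-1$ that starts after rescaled time $s_j$. It ends by time $s_j+2/\mu_j$. So for almost all $n$ it lies in $I_j$, and $V_n^j$ is defined on all its iterates.

*Step 3: level $J$ is not fast.* Otherwise $\ell_J\ge\gamma_*S\theta_J=M^2$. Two iterates would then be at distance $(\|u_J\|+o(1))\ell_J\to\infty$, although both lie in $\mathcal K$.

*Step 4: near-orthogonality.* Let $i<j$ be fast levels with $\gamma_i/\gamma_j\to\infty$. The field $V_n^j$ is defined on the iterates of $I_i$. Keep its values, and regard it as a function of the rescaled coordinates of $I_i$.

In these coordinates, its inner products with the subgradients are at most $\Lambda\gamma_j/\gamma_i\to0$ in absolute value. Its Hölder constant is $\Lambda(\ell_i/\ell_j)^\nu$. This also tends to $0$, because (11) gives $\ell_i^2/\ell_j^2\le2/\mu_j$.

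Passing to the limit in Lemma A.3 between $s_i$ and $t_i$ gives $\langle a,u_i\rangle=0$, for a vector $a$ within $1/(2d)$ of $u_j/\|u_j\|$. Hence

$$|\langle u_i,u_j\rangle|\le\frac{\|u_i\|\,\|u_j\|}{2d}. \tag{13}$$

*Step 5: counting dimensions.* Suppose that $\gamma_0>M^{2d+1}\gamma_*$ for almost all $n$. For $m=0,\dots,d$, let $j_m$ be the highest level with $\gamma_{j_m}>M^{2m}\gamma_*$. These indices are constant for almost all $n$.

By Step 3 and (12), $\gamma_{j_m}\le M^{2m+1}\gamma_*$. So $j_0>\dots>j_d\ge1$ are fast levels, and each of their speeds exceeds the previous one by a factor of at least $M$. By (13), the Gram matrix of the $d+1$ unit vectors $u_{j_m}/\|u_{j_m}\|$ is strictly diagonally dominant. These vectors are then linearly independent in $\mathbb R^d$, which is impossible.

Therefore $\gamma_0\le M^{2d+3-k}$ for almost all $n$. By (10) and (11), the squared radius of $\mathcal C_0$ is at most $5h_0E_0(\mathcal C_0)=5\gamma_0^2h_0^2$. This contradicts the choice of the counterexamples. ∎

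*Proof of Theorem 3.1.* Work on the event of Lemma B.1.

For (b), inequality (10) with $j=J$ gives $f(x_{t_e})\le f(x_0)+M^{3-k}\le f(x_0)+1$. So $x_{t_e}\in\mathcal K$, and no exit occurs.

For (a), Lemma B.2 shows that the selected stage $[s,t]$ has radius at most $3M^{2d+3-k}h_0\le\epsilon_nh_0=r_n$. By (8),
$$\Big\|\frac1S\sum_{s\le i<t}g_i\Big\|\le\frac{\|x_t-x_s\|+\|W_t-W_s\|}{h_0}\le3M^{2d+3-k}+M^{1-k}\le\epsilon_n .$$
Hence $\hat x=x_s$ is $(r_n,\epsilon_n)$-stationary. ∎

*Proof of Corollary 3.2.* Choose $\mathcal K\supset\{f\le f(x_0)+1\}$, and put $k'=k-2d-4$.

For (a), take $J=b=\lceil a\rceil k$, so that $r_n\le\epsilon_n^a$. Take the least $n$ with $\epsilon_n\le\epsilon$. Then $M=\epsilon^{-(1+o(1))/k'}$. By (3), the exponent of $T$ is at most $(2k+1)/k'+o(1)$, which is below $2+\delta$ for large $k$.

For (b), let $L$ be a Lipschitz constant of $\nabla f$ within distance $1$ of $\mathcal K$. Take $J=k$, $b=\lfloor\varkappa(k'-1)\rfloor$, and the least $n$ with $(1+L)\epsilon_n\le\epsilon$. Then $r_n=\epsilon_n$, so $\|\nabla f(\hat x)\|\le\epsilon$. Also $M^b\le\epsilon^{-\varkappa}$ for small $\epsilon$. The exponent of $T$ is at most $(3k+1-b)/k'+o(1)$, and this fraction tends to $3-\varkappa$ as $k\to\infty$. ∎

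*Proof of Corollary 3.3.* Fix $k\ge2d+5$ and a ball $\mathcal K$ of integer radius centered at the origin. Apply Theorem 3.1(a) to each schedule with this $k$, conditionally on its past. The failure probabilities are summable over $n=2^i$. By Borel–Cantelli, almost surely on the event that all iterates lie in $\mathcal K$, all but finitely many of these schedules succeed.

At most $(\log_2T)^2$ schedules have length at most $T$. So every schedule of length at most $T/(\log_2T)^2$ is complete by time $T$. For fixed $k$, consecutive values of $M$ differ by a constant factor. Hence, for all large $T$, a successful schedule with $M=T^{(1+o(1))/(2k+1)}$ is complete by time $T$.

This schedule has $\epsilon_n=M^{2d+4-k}$ and $r_n\le M^{k-k^2}$. Intersect over the countably many $k$ and $\mathcal K$, and take $k$ large in terms of $\delta$ and $a$. ∎

## C Proof of the Theorem in Section 4

As in [11], noise in a quadratic direction keeps the gradient large until the step-size is small. Put $\lambda=1/q$. Since the noise is orthogonal to $w$,

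$$\|w_{t+1}\|^2=(1-\lambda\eta_t)^2\|w_t\|^2+\eta_t^2,\qquad \|\nabla f(x_t)\|\ge\lambda\|w_t\|. \tag{14}$$

**Lemma C.1.** *Let $0<c<1$, and let $t_*$ be the first time with $\|w_t\|\le c$. Then $\|w_{t_*}\|\ge c/2$. If the bandwidth is at most $B$, then $\eta_t\le Bc^2$ for all $t\ge t_*$.*

*Proof.* Put $\eta=\eta_{t_*-1}$. By (14), $\eta\le c$, so $\|w_{t_*}\|\ge\|w_{t_*-1}\|/2$. This gives $\|w_{t_*}\|\ge c/2$ and $\|w_{t_*-1}\|\le2c$.

The norm decreased at this step, so $\eta^2\le2\lambda\eta\|w_{t_*-1}\|^2$. Thus $\eta\le8\lambda c^2\le c^2$. By (1), all later steps are at most $B\eta$. ∎

**Lemma C.2.** *Suppose that $0<|u_s|\le1/2$ and that all steps from time $s$ on are at most $1/(12q)$. Then $y_t=|u_t|$ increases and stays below $1$. For some $c_q>0$ and all $t\ge s$,*
$$\|\nabla f(x_t)\|\ge c_q\,y_t\Big(1+\sum_{s\le i<t}\eta_i\Big)^{-\frac{2q-1}{2q-2}}.$$

*Proof.* There is no noise in $u$ when $u\neq0$. With $z_t=1-y_t^2$, the update is $y_{t+1}=y_t(1+\eta_tz_t^{2q-1})$. Hence
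$$z_{t+1}\ge z_t\big(1-3\eta_tz_t^{2q-2}\big)>0.$$
Bernoulli's inequality gives $z_{t+1}^{-(2q-2)}\le z_t^{-(2q-2)}+12q\eta_t$. Sum this bound and use $|\partial_uf|=y_tz_t^{2q-1}$. ∎

*Proof of Theorem 4.1.* (a) Apply Cauchy–Schwarz to $1=(1-\lambda\eta_t)+\lambda\eta_t$ and use (14). This gives $\|w_{t+1}\|^{-2}\le\|w_t\|^{-2}+\lambda^2$. Hence $\|\nabla f(x_t)\|^2\ge\lambda^2/(1+\lambda^2t)=1/(q^2+t)$.

(b) Let $c=\epsilon^{1-15/q}$, and let $t_*$ be as in Lemma C.1. Before $t_*$, the gradient norm is at least $\lambda c>\epsilon$.

Now let $t_*\le t\le\epsilon^{-3+32/q}/B$, and put $\tau=\sum_{t_*\le i<t}\eta_i$. By Lemma C.1, these steps are at most $Bc^2\le\epsilon^{1-30/q}$, and $\tau\le\epsilon^{-1+2/q}$.

If $\tau\le7\ln(1/\epsilon)$, then
$$\|\nabla f(x_t)\|\ge\tfrac12\lambda c\,e^{-2\lambda\tau}\ge\tfrac12\lambda\,\epsilon^{1-1/q}>\epsilon.$$

Otherwise $1\le\tau\le tB\eta_{t_*}$, so $\eta_{t_*}\ge\epsilon^3$. The coordinate $u$ is zero up to time $t_*$, and $|u_{t_*+1}|=\eta_{t_*}$. Choose $y_*\in(0,1)$ with $(1-y_*^2)^{2q-1}=2/3$. While $y_i\le y_*$, each step multiplies $y_i$ by at least $1+\frac23\eta_i\ge e^{\eta_i/2}$. Since $\tau-\eta_{t_*}\ge6\ln(1/\epsilon)$, we must have $y_t>y_*$.

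Lemma C.2 now bounds the gradient norm below by a constant times $\epsilon^{(1-2/q)(2q-1)/(2q-2)}$. This exponent is less than $1$, so the bound exceeds $\epsilon$ for small $\epsilon$.

(c) Put $\rho=1/3+1/q$, and suppose that $\min_{t\le T}\|\nabla f(x_t)\|\le T^{-\rho}$ for all large $T$. Lemma C.1 with $c=qT^{-\rho}$ gives $\eta_T=O(T^{-2\rho})$. Hence $\sum_{t<T}\eta_t=O(T^{1-2\rho})$.

Lemma C.2 then forces $\rho\le(1-2\rho)\frac{2q-1}{2q-2}$, that is, $\rho\le\frac{2q-1}{6q-4}$. This is less than $\frac13+\frac1q$, a contradiction. ∎
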